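\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}

\title{\LARGE\bf Probabilistically Complete Decentralized Abstractions for Mobile Manipulators without Communication or Dynamic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an explicit randomized feedback that moves fully actuated mobile manipulators between regions of interest while avoiding collisions and singularities and keeping designated pairs connected. The agents exchange no messages and know no term of their dynamics. We assume that the free space is bounded and defined by finitely many $C^2$ subanalytic constraints, that each constraint is sensed by all the agents it involves, and that a safety margin at the goal is known. The feedback is then safe for every outcome of its random choices. From every initial state whose configuration can be joined to the goal by an admissible path, the team almost surely reaches the goal regions and stays there. The arrival time has an exponential tail whose constants, although possibly very poor, are independent of the dynamics and the initial state. This removes the hypothesis of Verginis and Dimarogonas that potentials without undesired local minima are available. We also treat torque limits and the asynchronous execution of infinite plans.
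\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Temporal logic planning for a robot team starts from a finite transition system for each robot \cite{baier}. The plans are meaningful only if a controller can realize the transitions on the physical system. For mobile manipulators this is difficult: the bodies are articulated, the dynamics are poorly known, and each robot sees only its surroundings.

Verginis and Dimarogonas \cite{source} proposed a decentralized adaptive law for this task. Their main theorem asserts that the transitions are performed from almost all initial conditions, without collisions, singularities or loss of connectivity. It presupposes potentials of navigation function type \cite{kr}, whose undesired critical points attract only a null set, and their construction is left open. The law also needs the exact gravity vector, an uncertainty that vanishes at zero velocity, and gradients supplied by the neighbors. The analysis covers one simultaneous transition of the team, and independent execution is posed as future work \cite[Remark 2]{source}.

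Related results cover parts of this problem. Explicit potentials for spherical robots with uncertain dynamics are given in \cite{adaptive}. The predictive scheme of \cite{mpc} handles spherical agents with bounded inputs, using a nominal model and the exchange of predicted trajectories. Local temporal tasks are executed without communication in \cite{guo}, for first-order agents in an obstacle-free workspace. The decentralized planner of \cite{prism} is complete on graphs and relies on messages. Closest in spirit is \cite{fez}, where intermittent noise frees a swarm from local minima. That work concerns first-order robots forming a shape, and it uses team-wide phases and the value of a global potential.

In this paper we replace the hypothesis on the potentials by a necessary condition: the start and the goal lie in the same component of the joint free space. We assume full actuation, a bounded free space given by $C^2$ subanalytic constraints, mutual sensing of these constraints, and a known margin at the goal (Assumptions \ref{as:dyn}--\ref{as:sense}). The results are as follows.
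\begin{enumerate}[(i)]
\item One closed-form randomized law is always safe, and it succeeds with probability one from \emph{every} state that meets the necessary condition. It uses no messages, no dynamic model, no knowledge of the other goals and no synchronized updates, and it tolerates persistent bounded disturbances (Theorem \ref{th:main}).
\item Almost every fixed outcome of the random choices gives a deterministic law that succeeds from almost all such states (Corollary \ref{co:det}). For a team that starts at rest, a slowed version works with any torque limit above the static load (Corollary \ref{co:sat}).
\item When the agents follow infinite plans at their own pace, almost surely no pending transition is geometrically possible at arbitrarily late times without being performed (Theorem \ref{th:async}).
\end{enumerate}
To our knowledge, no earlier controller without communication is complete for articulated bodies under these constraints. The price is that the law is hybrid and randomized and may be very slow. Our claims are theoretical, and we report no simulations.

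Several ingredients are borrowed. Escaping local minima by random motion is due to Barraquand and Latombe \cite{bl}, and exponential failure bounds for such planners appear in \cite{ll}. The rule of keeping a choice while locally satisfied, and resampling otherwise, comes from decentralized constraint satisfaction \cite{dbl}. The inner loop is a funnel controller \cite{irs}. Funnels that shrink to zero appear in \cite{lt}, and funnels are combined with geometric planning in \cite{kdf}. The main new step is Lemma \ref{le:steer}. It shows that agents resting at their goals can be recruited by proximity alone into any joint maneuver that is needed, with a probability that is uniform over the state and the dynamics.

Section \ref{sec:prel} collects two geometric facts, and Section \ref{sec:pf} states the problem. Section \ref{sec:main} contains the controller and the proofs, and Section \ref{sec:concl} lists open questions.

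\section{PRELIMINARIES}\label{sec:prel}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\sat(x)=x/\max\{1,\|x\|\}$, which is a $1$-Lipschitz map. Configuration spaces are products of lines and circles $\R/2\pi\mathbb{Z}$, with the flat distance $d$. Differences of nearby points are taken in local coordinates. The gradient with respect to $q_i$ is $\nabla_i$, and $D^+$ is the upper right derivative. Completing the square gives
\begin{equation}\label{eq:elem}
g\min\{1,\mu g\}\ge g-\frac{1}{4\mu},\qquad g\ge0,\ \mu>0 .
\end{equation}

\subsection{Subanalytic Functions and Ellipsoid Distance}
A function is subanalytic if its graph is. On a space with circle factors, this refers to the periodic lift. Analytic functions, semialgebraic functions, and compositions of continuous subanalytic maps between Euclidean spaces are subanalytic. We need the {\L}ojasiewicz inequality in the following form.

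\begin{proposition}\cite{kurdyka}\label{pr:loj}
Let $O\subset\R^n$ be bounded and open, and let $\psi:O\to(0,1]$ be a $C^1$ function whose graph is subanalytic in $\R^{n+1}$. There are $c_0,\psi_0>0$ and $\theta\in[0,1)$ such that $\|\nabla\psi\|\ge c_0\psi^\theta$ wherever $\psi<\psi_0$.
\end{proposition}

The next standard fact lets us encode collisions exactly.

\begin{proposition}\label{pr:ell}
The distance $\Delta$ between two solid ellipsoids with centers $c,c'$ and positive definite shape matrices $P,P'$ is a continuous semialgebraic function of $(c,P,c',P')$. It is analytic where it is positive.
\end{proposition}
\begin{proof}
Continuity is clear, and semialgebraicity follows from the Tarski--Seidenberg theorem. The minimum of $w^\top(x'-x)$ over points $x,x'$ of the two ellipsoids is the concave, positively homogeneous function
\[
\chi(w)=w^\top(c'-c)-\sqrt{w^\top Pw}-\sqrt{w^\top P'w}.
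\]
If $\Delta>0$, separation gives $\max_{\|w\|=1}\chi(w)=\Delta$. Hence $\Delta^2/2=\max_w(\chi(w)-\|w\|^2/2)$, and the maximizer is nonzero. Near it the objective is analytic, with Hessian at most $-I$. By the implicit function theorem, the maximizer and $\Delta$ are analytic in the data.
\end{proof}

\section{PROBLEM FORMULATION}\label{sec:pf}

Agent $i\in\V=\{1,\dots,N\}$ has configuration $q_i$ in a product $Q_i$ of $n_i$ lines and circles. Let $Q=\prod_iQ_i$, $n=\sum_in_i$ and $q=(q_1,\dots,q_N)$. The dynamics are
\begin{equation}\label{eq:dyn}
M_i(q_i)\ddot q_i+f_i(t,q,\dot q)=\tau_i ,
\end{equation}
where $\tau_i\in\R^{n_i}$ is the input. The term $f_i$ collects Coriolis forces, gravity, friction, couplings and disturbances. Neither $M_i$ nor $f_i$ is known, and both are fixed independently of the random choices of the controller.

\begin{assumption}\label{as:dyn}
The matrix $M_i$ is symmetric, positive definite and locally Lipschitz. The function $f_i$ is measurable in $t$. On compact sets it is bounded and Lipschitz in $(q,\dot q)$, uniformly in $t$.
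\end{assumption}

Safety is described by finitely many functions $h_\alpha:Q\to\R$, where $h_\alpha$ depends only on the agents in a set $S_\alpha\subseteq\V$. The \emph{free space} is
\[
\F=\{q\in Q: h_\alpha(q)>0\text{ for all }\alpha\}.
\]

\begin{assumption}\label{as:geo}
The set $\F$ is bounded. Each $h_\alpha$ is continuous and subanalytic on $Q$, and $C^2$ on $\F$.
\end{assumption}

In the setting of \cite{source}, agent $i$ is a union of ellipsoidal links that lie within distance $\bar d_i$ of its base position $p_{B_i}$. The workspace is a ball of radius $r_0$ about the origin. It contains disjoint closed balls $\pi_1,\dots,\pi_K$, the regions of interest. If agent $i$ has to go from $\pi_{k_i}$ to $\pi_{k_i'}$, the constraints are:
\begin{enumerate}[(a)]
\item the distances between links of different agents, and between designated links of one agent;
\item the distances from the links of agent $i$ to each $\pi_k$ with $k\notin\{k_i,k_i'\}$;
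\item $(r_0-\bar d_i)^2-\|p_{B_i}\|^2$;
\item $d_{ij}^2-\|p_{B_i}-p_{B_j}\|^2$, for each pair that must stay within a distance $d_{ij}$;
\item $\det(J_iJ_i^\top)$, where $J_i$ is the manipulator Jacobian;
\item the margins to the limits of any prismatic joints.
\end{enumerate}
Forward kinematics are analytic, so Proposition \ref{pr:ell} shows that Assumption \ref{as:geo} holds for (a)--(f).

Let $R_{i,k}\subset Q_i$ be an open set of configurations in which all links of agent $i$ lie in $\pi_k$. An example is given by \cite[Definition 1]{source} with strict inequalities.

\begin{definition}\label{de:trans}
Agent $i$ performs the \emph{transition} from $\pi_{k_i}$ to $\pi_{k_i'}$ on $[t_0,t_1]$ if $q_i(t_0)\in R_{i,k_i}$, $q_i(t_1)\in R_{i,k_i'}$, and all constraints (a)--(f) that involve agent $i$ are positive on $[t_0,t_1]$.
\end{definition}

As in \cite{source}, a goal $q^*\in\F$ with $q_i^*\in R_{i,k_i'}$ is fixed in advance. We also fix margins $\varepsilon\in(0,1/2]$ and $\delta>0$ such that, on the \emph{goal set}
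\[
\G=\{q: d(q_i,q_i^*)\le\varepsilon\text{ for all }i\},
\]
we have $h_\alpha>\delta$ for all $\alpha$ and $q_i\in R_{i,k_i'}$ for all $i$. All sufficiently small $\varepsilon,\delta$ qualify. Let $\F^*$ be the connected component of $\F$ that contains $q^*$.

\begin{assumption}\label{as:sense}
Agent $i$ knows $q_i^*,\varepsilon,\delta$ and measures $q_i,\dot q_i$. For each $\alpha$ with $i\in S_\alpha$, it can tell whether $h_\alpha(q)\le\delta$, and in that case it can evaluate $h_\alpha(q)$ and $\nabla_ih_\alpha(q)$.
\end{assumption}

For (a) it is enough to sense the configurations of agents whose bases are within $2\max_j\bar d_j+\delta$. For small $\delta$, this is the sensing radius of \cite{source}. For (d) the requirement must be mutual: both agents know it, and both sense up to the distance $d_{ij}$. Symmetry of sensing is also used in the proof in \cite{source}, where the sums over neighbors are interchanged.

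\begin{problem}\label{pb}
Using only the information in Assumption \ref{as:sense}, design inputs $\tau_i$ such that $q(t)\in\F$ for all $t\ge0$ and $q(t)\in\G$ for all large $t$.
\end{problem}

If $q_i(0)\in R_{i,k_i}$ for all $i$, a solution makes every agent perform its transition, and it meets the four specifications of \cite[Problem 1]{source}.

\section{MAIN RESULTS}\label{sec:main}

\subsection{Continuous Control Design}

The design parameters are gains $\kappa_i>0$, a probability $\sigma\in(0,1)$ and a resolution $\eta\in[0,1/2]$. The choice $\eta=0$ will work for every geometry.

\subsubsection{Barrier}
On $\F$, define
\[
B(q)=\sum_\alpha b(h_\alpha(q)),\qquad b(x)=\max\{0,\delta/x-1\}^3 .
\]
This function is $C^2$, vanishes near $\G$, and has compact sublevel sets. Agent $i$ can compute $\nabla_iB$. Nothing is required of the critical points of $B$.

\subsubsection{Commands}
A \emph{command} of agent $i$ is a pair $(a,\mu)$, where $a$ is a vector field on $Q_i$ with $\|a\|\le1$ and $\mu\in(0,1]$. There are two kinds.
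\begin{itemize}
\item The \emph{homing} command is $(a_i^*,1)$. Here $a_i^*$ is a fixed Lipschitz field that equals $q_i^*-q_i$ when $d(q_i,q_i^*)\le1$. One may take $\sat(q_i^*-q_i)$, with each angular difference $\phi$ replaced by $\arcsin(\sin\phi)$.
\item An \emph{exploring} command is $(u,\mu)$, with a constant vector $u$.
\end{itemize}

Agent $i$ chooses commands at its \emph{ticks} $0=t_i^0<t_i^1<\cdots$. These are arbitrary deterministic times with $1\le t_i^{m+1}-t_i^m\le H$. No agent needs to know $H$ or the ticks of another agent.

To each tick we attach an independent \emph{draw} $W_i^m$. With probability $1-\sigma$, it is the homing command. Otherwise it is an exploring command, with $u$ and $\mu$ independent and uniform in the unit ball and in $(\eta,1]$. We write $\mathcal I_s$ for the information in all random choices at ticks up to and including time $s$.

Agent $i$ is \emph{calm} if $d(q_i,q_i^*)\le\varepsilon$ and $h_\alpha(q)>\delta$ for all $\alpha$ with $i\in S_\alpha$. Its command $Z_i^m$ at the tick $t_i^m$ is given by one rule:
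\begin{quote}
If $m\ge1$, $Z_i^{m-1}$ is homing, and the agent was calm throughout $[t_i^{m-1},t_i^m]$, then $Z_i^m$ is homing. Otherwise $Z_i^m=W_i^m$.
\end{quote}
On $[t_i^m,t_i^{m+1})$, the agent blends its last two commands:
\[
(a_i(t,\cdot),\mu_i(t))=(1-\lambda)Z_i^{m-1}+\lambda Z_i^m ,
\]
where $\lambda=\min\{1,t-t_i^m\}$. The blend is continuous in $t$.

\subsubsection{Feedback}
The funnel radius, the reference velocity and the input are
\begin{align}
\rho_i(t)&=\eta+e^{-t}+\|\dot q_i(0)\|\max\{0,1-t\},\label{eq:rho}\\
v_i(t,q)&=a_i(t,q_i)-(2+\rho_i)\sat\big(\mu_i\nabla_iB(q)\big),\label{eq:v}\\
\tau_i&=-\frac{\kappa_i\,\xi_i}{1-\|\xi_i\|^2},\qquad \xi_i=\frac{\dot q_i-v_i}{\rho_i}.\label{eq:tau}
\end{align}
To initialize, put $z_i=(2+\rho_i(0))\nabla_iB(q(0))$ and
\[
Z_i^{-1}=\Big(\frac{z_i}{1+\|z_i\|},\ \frac{1}{1+\|z_i\|}\Big).
\]
Then $v_i(0,q(0))=0$, so $\|\xi_i(0)\|<1$ for every initial velocity.

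The analysis rests on three lemmas. The first shows that the barrier forces cannot cancel near the boundary of $\F$, however many constraints are active.

\begin{lemma}\label{le:loj}
There are $\beta\ge1$ and $c,\zeta>0$ such that
\[
\|\nabla B\|\ge N+cB^{1+\zeta}\quad\text{wherever } B\ge\beta .
\]
Moreover, $\F$ has finitely many components.
\end{lemma}
\begin{proof}
Lift $\F$ to $\R^n$ and restrict all angles to $(-2\pi,2\pi)$. This gives a bounded open subanalytic set that covers $\F$. The function $\psi=1/(1+B)$, extended by zero outside $\F$, is a continuous semialgebraic function of the $h_\alpha$, so it is subanalytic. Proposition \ref{pr:loj} gives $\|\nabla B\|\ge c_0(1+B)^{2-\theta}$ for large $B$. Take $\zeta=1-\theta$, $c=c_0/2$ and $\beta$ large.

On each component, $B$ attains a minimum. There $\nabla B=0$, and so $B<\beta$. The components are thus disjoint open sets that cover the compact set $\{B\le\beta\}$, and each of them meets it. Hence they are finitely many.
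\end{proof}

\begin{lemma}\label{le:safe}
For every initial state in $\F\times\R^n$ and all draws, the closed loop has a unique solution on $[0,\infty)$. It satisfies $q(t)\in\F$ and
\begin{equation}\label{eq:track}
\|\dot q_i-v_i\|<\rho_i,\qquad i\in\V .
\end{equation}
If $q$ stays in a compact subset of $\F$, the inputs are bounded. This is always the case when $\eta>0$.
\end{lemma}
\begin{proof}
Between consecutive ticks of the team, the closed loop is a Carath\'eodory equation that is locally Lipschitz in the state on the open set given by $q\in\F$ and \eqref{eq:track}. The $v_i$ are continuous at the ticks. So there is a unique maximal solution in this set, on an interval $[0,t_{\max})$. It satisfies $\|\dot q_i\|\le3+2\rho_i$.

Put $g_i=\|\nabla_iB\|$. By \eqref{eq:v} and \eqref{eq:track},
\begin{equation}\label{eq:each}
\nabla_iB^\top\dot q_i\le(\|a_i\|+\rho_i)g_i-(2+\rho_i)g_i\min\{1,\mu_ig_i\}.
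\end{equation}
Using $\|a_i\|\le1$, \eqref{eq:elem} and $\sum_ig_i\ge\|\nabla B\|$, we obtain
\begin{equation}\label{eq:Bdot}
\dot B\le-\|\nabla B\|+\sum_{i\in\V}\frac{2+\rho_i(0)}{4\mu_i(t)} .
\end{equation}
Suppose that the $\mu_i$ have a positive lower bound on $[0,t_{\max})$. By Lemma \ref{le:loj}, $\dot B<0$ whenever $B$ exceeds a fixed level, so $q$ stays in a compact subset of $\F$. Such a lower bound exists if $t_{\max}<\infty$, since only finitely many commands are then used. It also exists if $\eta>0$, and then it does not depend on the draws.

Now suppose that $q$ stays in a compact subset of $\F$ on $[0,t_{\max})$. Then $\nabla B$, $\nabla^2B$, $\dot q$, $\partial_ta_i$, $\dot\mu_i$ and $\dot\rho_i$ are bounded, and hence so is the derivative $\dot v_i$ along the solution. Almost everywhere,
\[
\rho_i\dot\xi_i=M_i^{-1}\tau_i-M_i^{-1}f_i-\dot v_i-\dot\rho_i\xi_i .
\]
The last three terms have total norm at most a constant $C_i$. If $\bar m$ bounds the eigenvalues of $M_i$, then
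\[
\rho_i\,\xi_i^\top\dot\xi_i\le-\frac{\kappa_i\|\xi_i\|^2}{\bar m(1-\|\xi_i\|^2)}+C_i .
\]
The right side is negative when $\|\xi_i\|$ exceeds some constant smaller than $1$. Thus $\sup\|\xi_i\|<1$, and $\tau_i$ is bounded. This step uses no lower bound on $\rho_i$.

If $t_{\max}$ were finite, these estimates would keep the solution in a compact subset of the domain of the equation, contradicting maximality.
\end{proof}

In Lemma \ref{le:steer} and in the convergence proof below, the dynamics enter only through \eqref{eq:track} and the fact that $\mathcal I_s$ determines the motion up to time $s$.

\begin{definition}\label{de:settled}
Given $y\in\F$ and $\bar r,\omega>0$, the team is \emph{settled} at time $t$ if there is a set $A\subseteq\V$ such that:
\begin{enumerate}[(i)]
\item each $i\in A$ satisfies $d(q_i,y_i)\le\bar r$ on $[t-H,t]$, and its last two commands are exploring with $\|u\|\le\omega/2$;
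\item each $i\notin A$ is calm at time $t$, and its last two commands are homing.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:steer}
Let $\C$ be a component of $\F$, $y\in\C$ and $\bar r\in(0,1]$. There are $\omega\in(0,\bar r/(16H)]$, $T_0>H$ and $P_0>0$, depending only on the $h_\alpha$ and on $\delta,y,\bar r,\sigma,H$, with the following property. Let $\eta\le\omega/4$ and fix $s\ge\log(4/\omega)$. If $q(s)\in\C$, then with probability at least $P_0$, conditionally on $\mathcal I_s$, the team is settled at one of the times $s+jT_0$, $1\le j\le N+1$.
\end{lemma}
\begin{proof}
We specify a set of favorable draws. This is a device of the proof, and the agents know nothing of the paths below. We use two facts throughout. First, $\rho_i\le\omega/2$ after time $s$, by \eqref{eq:rho}. Second, the last two ticks of an agent at a time $t\ge2H$ lie in $(t-2H,t]$.

\emph{Step 1: constants.}
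Measure distances in $Q$ by $\max_id(q_i,q_i')$. The set $X=\{q\in\C:B\le\beta\}$ is compact. Cover it by finitely many small balls, join these to $y$ by paths in $\C$, and thicken the paths. This gives a connected open set $O\supset X\cup\{y\}$ with compact closure in $\C$. Choose $r\in(0,\bar r]$ such that the closed $r$-neighborhood $X'$ of $\overline O$ lies in $\C$, and put
\[
\Gamma=\max_{X'}\sum_\alpha\|\nabla(b\circ h_\alpha)\| .
\]
Choose a finite list of smooth paths $\gamma:\R\to O$, each constant on $(-\infty,0]$ and equal to $y$ on $[1,\infty)$, such that every point of $X$ is within $r/4$ of some $\gamma(0)$. Let $G$ bound all $\|\gamma_i'\|$ and $\|\gamma_i''\|$. Set
\begin{align*}
L&=\max\{2H,\,2G,\,16HG/r\}, & \omega&=\frac{r}{8L(1+6\Gamma)},\\
T_1&=3H+\frac{1}{c\zeta\omega}, & T_0&=T_1+L+2H .
\end{align*}

\emph{Step 2: favorable draws.}
Divide $(s,s+(N+1)T_0]$ into $N+1$ \emph{rounds} of length $T_0$. Consider a round $(s_0,s_0+T_0]$, and put $s_1=s_0+T_1$. Let $\gamma$ be the first path in the list that starts within $r/4$ of $q(s_1)$. If there is none, take the first path in the list. Define
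\[
\bar q(t)=\gamma\big((t-s_1)/L\big),\qquad w(t)=\dot{\bar q}(t).
\]
Note that $w(t)=0$ for $t\le s_1$, whichever path is selected. Call the draw at a tick $t_i^m$ of this round \emph{favorable} if it is exploring and
\begin{equation}\label{eq:fav}
\|u-w_i(t_i^m)\|\le\omega/2,\qquad \omega\le\mu\le2\omega .
\end{equation}
The vector $w_i(t_i^m)$ is determined by strictly earlier draws, and its norm is at most $G/L\le1/2$. Since $\eta<\omega\le1/16$, each draw is favorable with conditional probability at least $\sigma\omega(\omega/2)^n$. By successive conditioning, all draws of all rounds are favorable with probability at least
\[
P_0=\big(\sigma\omega(\omega/2)^n\big)^{N((N+1)T_0+1)} .
\]
Assume from now on that they are.

\emph{Step 3: some round is quiet.}
For a round starting at $s_0$, let $A$ be the set of agents whose latest command at time $s_0+H$ is exploring. Call the round \emph{quiet} if, throughout $[s_0+H,s_0+T_0]$, every agent outside $A$ is calm and chooses only homing commands.

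An exploring agent adopts its next draw, which is again exploring. So $A$ never shrinks from one round to the next. Suppose that one of the first $N$ rounds is not quiet. Then some agent outside $A$ chooses an exploring command or fails to be calm. In the second case it adopts its draw within time $H$. In both cases it belongs to the set $A$ of the next round. Since a round with $A=\V$ is quiet, one of the $N+1$ rounds is quiet.

Fix a quiet round. On $[s_0+3H,s_0+T_0]$ the following hold:
\begin{itemize}
\item the last two commands of each $i\in A$ satisfy \eqref{eq:fav};
\item each $i\notin A$ is calm, and its last two commands are homing;
\item every term $b\circ h_\alpha$ with $S_\alpha\not\subseteq A$ vanishes near $q(t)$, because it involves a calm agent.
\end{itemize}

\emph{Step 4: the team enters $X$.}
Let $t\in[s_0+3H,s_1]$. For $i\in A$ we have $\|a_i\|+\rho_i\le\omega$ and $\mu_i\ge\omega$. Hence \eqref{eq:each} and \eqref{eq:elem} give
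\[
\nabla_iB^\top\dot q_i\le\omega g_i-2\omega g_i\min\{1,g_i\}\le-\omega(g_i-\tfrac12).
\]
The same bound holds for $i\notin A$, because then $g_i=0$. By Lemma \ref{le:loj}, $\dot B\le-c\omega B^{1+\zeta}$ whenever $B\ge\beta$. While this is the case, $B^{-\zeta}$ lies in $(0,1]$ and grows at rate at least $c\zeta\omega$. So $B\le\beta$ is reached within time $1/(c\zeta\omega)$, regardless of the value of $B$ at the start, and it persists until $s_1$. The motion cannot leave $\C$. Therefore $q(s_1)\in X$, and $\bar q(s_1)$ is within $r/4$ of $q(s_1)$.

\emph{Step 5: the agents in $A$ follow the path.}
Let $t\in[s_1,s_0+T_0]$, and suppose that $d(q_i(t),\bar q_i(t))\le r$ for all $i\in A$. Form $\tilde q$ from $q_i(t)$ for $i\in A$ and $\bar q_i(t)$ for $i\notin A$. Then $\tilde q\in X'$. Only terms with $S_\alpha\subseteq A$ contribute to $\nabla B(q(t))$, and these have the same gradients at $q(t)$ and at $\tilde q$. Hence $g_i\le\Gamma$.

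The function $w_i$ is Lipschitz with constant $G/L^2$. For $i\in A$, \eqref{eq:fav} therefore gives $\|a_i-w_i(t)\|\le\omega/2+2HG/L^2$. The barrier term in \eqref{eq:v} has norm at most $6\omega\Gamma$. Together with \eqref{eq:track}, this yields
\[
\|\dot q_i-w_i\|\le(1+6\Gamma)\omega+2HG/L^2 .
\]
The interval has length $L+2H\le2L$. So, as long as the supposition has held since $s_1$,
\[
d(q_i,\bar q_i)\le\frac r4+2L(1+6\Gamma)\omega+\frac{4HG}{L}\le\frac{3r}{4}.
\]
By continuity, the supposition holds on the whole interval. During its last $2H$ time units, $\bar q=y$ and $w=0$. Thus the team is settled at $s_0+T_0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:dyn}--\ref{as:sense} hold, and apply \eqref{eq:rho}--\eqref{eq:tau} with any $\kappa_i>0$ and $\sigma\in(0,1)$.
\begin{enumerate}[(i)]
\item For every $\eta\in[0,1/2]$, every initial state in $\F\times\R^n$ and all draws, $q(t)\in\F$ and $\|\dot q_i(t)\|\le3+2\rho_i(t)$ for all $t\ge0$. If $\eta>0$, the inputs are bounded.
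\item There are $\eta^*,c_1,c_2>0$, depending only on the $h_\alpha$ and on $q^*,\varepsilon,\delta,\sigma,H$, with the following property. For every $\eta\in[0,\eta^*]$ and every initial state in $\F^*\times\R^n$, there is a random time $t_f$ such that $q(t)\in\G$ for all $t\ge t_f$ and
\begin{equation}\label{eq:tail}
\mathbb P(t_f>t)\le c_1e^{-c_2t},\qquad t\ge0 .
\end{equation}
Almost surely, the inputs are bounded and
\[
\limsup_{t\to\infty}d(q_i,q_i^*)\le\eta,\qquad \limsup_{t\to\infty}\|\dot q_i\|\le2\eta .
\]
\item If $q(0)\in\F\setminus\F^*$, no controller, centralized or not, can reach $\G$ within $\F$.
\end{enumerate}
In particular, the law with $\eta=0$ solves Problem \ref{pb} with probability one whenever any controller solves it, and then $(q,\dot q)\to(q^*,0)$ almost surely.
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{le:safe}. Part (iii) holds because $\G$ is a connected subset of $\F$ that contains $q^*$.

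For (ii), apply Lemma \ref{le:steer} with $\C=\F^*$, $y=q^*$ and $\bar r=\varepsilon/2$, and put $\eta^*=\omega/4$. Suppose that the team is settled at a time $\bar t$, with set $A$, and that the first draw of every agent after $\bar t$ is homing. We claim that $q(t)\in\G$ for all $t\ge\bar t$, and that all commands after $\bar t$ are homing.

By Definition \ref{de:settled}, $q(\bar t)\in\G$. Suppose that $q\in\G$ on $[\bar t,t']$, so that all agents are calm there. The first command of each agent after $\bar t$ is homing under either branch of the rule. Its further commands up to $t'$ are homing by calmness. On a slightly longer interval there is no new tick, $B$ vanishes near $q(t)$, and $x_i:=d(q_i,q_i^*)<1$. On this longer interval,
\[
a_i=\lambda_i(t)(q_i^*-q_i)+u_i(t),
\]
with $\lambda_i\in[0,1]$ and $\|u_i\|\le\omega/2$. Moreover, $\lambda_i=1$ and $u_i=0$ if $i\notin A$ or $t\ge\bar t+2H$. By \eqref{eq:track},
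\begin{equation}\label{eq:x}
D^+x_i\le-\lambda_ix_i+\|u_i\|+\rho_i .
\end{equation}
For $i\in A$ and $t\le\bar t+2H$, this gives $x_i\le\varepsilon/2+2H\omega\le\varepsilon$. In all other cases $D^+x_i\le-x_i+\omega/2$, which preserves $x_i\le\varepsilon$. So $q\in\G$ on the longer interval. Since $\G$ is closed, the claim follows.

Let $t_f$ be the infimum of the times after which $q\in\G$ and $a_i(t,\cdot)=a_i^*$ for all $i$. Put $T=(N+1)T_0+2H$ and $s^*=\log(4/\omega)$. By (i), $q(s)\in\F^*$ for every $s$. For $s\ge s^*$, condition on the first of the times in Lemma \ref{le:steer} at which the team is settled. The next draws of the $N$ agents are all homing with probability $(1-\sigma)^N$. We obtain an event that is determined by $\mathcal I_{s+T}$, implies $t_f\le s+T$, and has probability at least $P_1=P_0(1-\sigma)^N$ given $\mathcal I_s$. Consequently,
\[
\mathbb P(t_f>s^*+jT)\le(1-P_1)^j,\qquad j=0,1,\dots,
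\]
which is \eqref{eq:tail}.

If $t_f<\infty$, the motion lies in the compact set $q([0,t_f])\cup\G\subset\F$, so the inputs are bounded by Lemma \ref{le:safe}. After $t_f$ we have $D^+x_i\le-x_i+\rho_i$ and $\|\dot q_i\|\le x_i+\rho_i$. Since $\rho_i\to\eta$, the two limits follow.
\end{proof}

The conclusion of \cite{source} concerns a deterministic law and almost all initial conditions. We recover a statement of that form without any hypothesis on potentials.

\begin{corollary}\label{co:det}
In the setting of Theorem \ref{th:main}, fix the dynamics, the ticks and $\eta\in[0,\eta^*]$. For almost every sequence of draws, the resulting deterministic law is safe from all states in $\F\times\R^n$, and it solves Problem \ref{pb} with bounded inputs from Lebesgue-almost all states in $\F^*\times\R^n$.
\end{corollary}
\begin{proof}
By induction over the ticks, the solution and the commands are jointly measurable in the draws and the initial state. By Theorem \ref{th:main}, the set $\{t_f=\infty\}$ has a null section for each initial state in $\F^*\times\R^n$. Apply Fubini's theorem.
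\end{proof}

If the team moves slowly, the bound on the inputs can be prescribed.

\begin{corollary}\label{co:sat}
In the setting of Theorem \ref{th:main}, let $0<\eta\le\eta^*$, $q(0)\in\F^*$, $\dot q(0)=0$ and
\[
\bar\tau_i>\bar f_i:=\sup\{\|f_i(t,q,0)\|:t\ge0,\ q\in\F\}.
\]
Generate the commands and \eqref{eq:v} in the slow time $\nu t$, with $\rho_i\equiv\eta$, and replace \eqref{eq:tau} by
\[
\tau_i=-\bar\tau_i\sat(e_i/\nu^2),\qquad e_i=\dot q_i-\nu v_i(\nu t,q).
\]
Then $\|\tau_i\|\le\bar\tau_i$. For all sufficiently small $\nu>0$, the motion stays in $\F$ for all draws, and it remains in $\G$ after a time $t_f$ such that $\nu t_f$ obeys \eqref{eq:tail}. The threshold on $\nu$ depends on the data, including the dynamics and $q(0)$, but not on the draws.
\end{corollary}
\begin{proof}
We have $e_i(0)=0$. As long as $\|e_i\|<\nu\eta$ for all $i$, the motion satisfies \eqref{eq:track} in slow time. By \eqref{eq:Bdot}, it stays in a compact subset of $\F$ that is independent of $\nu$ and of the draws. On this set $\underline mI\preceq M_i\preceq\bar mI$ for some $\underline m,\bar m>0$. Also, $\dot q$ and $\dot M_i$ are $O(\nu)$, and $\frac{d}{dt}(\nu v_i)=O(\nu^2)$. Whenever $\|e_i\|\ge\nu^2$, it follows that
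\[
\frac{d}{dt}\Big(\tfrac12e_i^\top M_ie_i\Big)\le\|e_i\|\big(-\bar\tau_i+\bar f_i+O(\nu)\big),
\]
which is negative for small $\nu$. Hence $\|e_i\|\le\nu^2\sqrt{\bar m/\underline m}\le\nu\eta/2$ for small $\nu$. So the solution is global and satisfies \eqref{eq:track} in slow time. The proofs of Lemma \ref{le:steer} and of \eqref{eq:tail} now apply unchanged.
\end{proof}

The level $\bar f_i$ cannot be lowered in general: a constant force larger than $\bar\tau_i$ drives a point mass out of every bounded set.

\begin{remark}
Every configuration from which the law of \cite{source} converges safely to $q^*$ lies in $\F^*$. For mutual connectivity requirements, Theorem \ref{th:main} thus covers all such cases, and it needs no separate condition on the size or spacing of the regions. The friction bound of \cite{source} formally lets $f_i$ depend on unwrapped angles. These are bounded on bounded time intervals and after $t_f$. So Theorem \ref{th:main} holds in that case too, with the same proof, except for the last sentence of (i).
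\end{remark}

\begin{remark}
With $\eta=0$ nothing has to be tuned, but the gain $1/\rho_i$ grows without bound, even though the inputs are almost surely bounded. Any $\eta\in(0,\eta^*]$ avoids this. Measurement noise is not modeled here.
\end{remark}

\begin{remark}
We do not claim that the constants in \eqref{eq:tail} are near optimal. Under Assumption \ref{as:geo} alone, however, no controller with bounded speeds can be polynomial in $N$. Let each $Q_i$ be a circle, $h_i=\cos(q_{i+1}-2q_i)$ for $i<N$, $q(0)=0$ and $q^*=(\pi,0,\dots,0)$. The path $q_i=2^{i-1}x$, $x\in[0,\pi]$, shows that $q(0)\in\F^*$. Along any safe motion, the unwrapped angles satisfy $|q_{i+1}|-\pi/2>2(|q_i|-\pi/2)$. In $\G$ we have $|q_1|-\pi/2>1$, so agent $N$ must travel at least $2^{N-1}$.
\end{remark}

\subsection{Hybrid Control Framework}

We return to the constraints (a)--(f) and let the agents proceed independently. Agent $i$ has a private infinite plan $k_i^0,k_i^1,\dots$, obtained for instance from a temporal logic formula, and $q_i(0)\in R_{i,k_i^0}$. During its \emph{step} $\ell\ge1$, its \emph{target} is $R_{i,k_i^\ell}$, and it avoids all regions except $\pi_{k_i^{\ell-1}}$ and $\pi_{k_i^\ell}$. The current steps of all agents determine a free space $\F(t)$, which takes finitely many values.

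No joint goal is needed now. We only require that $\delta$ be smaller than the distance between any two regions. The protocol changes in three ways.
\begin{enumerate}
\item The homing field is any Lipschitz field of norm at most $1$, fixed for each agent and target.
\item No agent is ever regarded as calm.
\item At each tick, before choosing its command, the agent tosses an independent fair coin. If the coin shows heads and the agent is in its target, the step is \emph{completed} and the next step begins.
\end{enumerate}

\begin{definition}
The current step of agent $i$ is \emph{enabled} at time $t$ if the component of $\F(t)$ that contains $q(t)$ has a point $y$ with $y_i$ in the target of agent $i$.
\end{definition}

A step that is not enabled cannot be completed by any safe motion until another agent changes its step. The next theorem shows that this is the only obstruction.

\begin{theorem}\label{th:async}
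Let Assumption \ref{as:dyn} and the sensing conditions of Assumption \ref{as:sense} hold, let $\delta$ be as above, and let $q(0)\in\F(0)$. There are $\eta^*,s^*,T,P_2>0$, independent of the dynamics, the initial state and the plans, such that the modified protocol has the following properties for every $\eta\in[0,\eta^*]$.
\begin{enumerate}[(i)]
\item For all draws and coins, $q(t)\in\F(t)$ for all $t\ge0$, and every completed step is a transition in the sense of Definition \ref{de:trans}. If $\eta>0$, the inputs are bounded.
\item A step that is enabled at a time $s\ge s^*$ is completed by time $s+T$ with probability at least $P_2$, conditionally on $\mathcal I_s$.
\item Almost surely, every step that is begun is either completed or, from some time on, never enabled.
\end{enumerate}
In particular, if the current steps are always enabled, then almost surely every agent executes its entire plan.
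\end{theorem}
\begin{proof}
(i) When agent $i$ completes step $\ell$, its links lie in $\pi_{k_i^\ell}$. The constraints that are added or removed concern other regions, so their values exceed $\delta$. The corresponding barrier terms vanish near the current configuration. Hence $q$ lies in the new free space, and $B$ and all $v_j$ are continuous along the motion. The proof of Lemma \ref{le:safe} applies, with the worst constants among the finitely many barriers and homing fields.

(ii) By Lemma \ref{le:loj}, there are finitely many choices of a free space, a component $\C$, an agent $i$ and a region $k$ such that some $y\in\C$ has $y_i\in R_{i,k}$. For each choice, fix such a $y$ and an $\bar r\in(0,1]$ for which the closed $\bar r$-ball about $y_i$ lies in $R_{i,k}$. Take the constants of Lemma \ref{le:steer}. Let $\eta^*$ be the least $\omega/4$, let $T$ be the largest $(N+1)T_0$, let $P$ be the least $P_0$, and put $s^*=\log(1/\eta^*)$.

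Suppose that the step of agent $i$ is enabled at time $s\ge s^*$. Consider the auxiliary motion that has the same past and the same draws, but in which no step is completed after $s$. Lemma \ref{le:steer} applies to it, because the only property of calmness used in its proof is that the constraints of a calm agent exceed $\delta$. As no agent is calm, a settled team has $A=\V$. So, with conditional probability at least $P$, the auxiliary motion keeps agent $i$ in its target on a closed subinterval of $(s,s+T]$ of length $H$. Such an interval contains a tick of agent $i$.

Let $\bar t$ be the first tick of agent $i$ after $s$ at which the auxiliary motion has it in its target. The time $\bar t$ is independent of the coins after $s$. On $\{\bar t\le s+T\}$, with conditional probability at least $2^{-N(T+1)}$, all coins in $(s,\bar t)$ show tails and the coin of agent $i$ at $\bar t$ shows heads. The true and auxiliary motions then agree up to $\bar t$, and the step is completed. Take $P_2=2^{-N(T+1)}P$.

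(iii) Let $E$ be the event that agent $i$ eventually completes step $\ell$. Whether a step is enabled can change only at a tick of some agent. If step $\ell$ is current and enabled at arbitrarily late times, then (ii) gives $\mathbb P(E\mid\mathcal I_s)\ge P_2$ at infinitely many ticks $s$. By L\'evy's zero--one law, these conditional probabilities converge almost surely to the indicator of $E$. So, outside a null set, $E$ occurs, which contradicts the step being current at arbitrarily late times. A countable union over $i$ and $\ell$ finishes the proof.
\end{proof}

\begin{remark}
Theorem \ref{th:async} provides, for our protocol, the analysis of independent transitions that \cite[Remark 2]{source} leaves open. It does not say that arbitrary plans are compatible. Completing a step changes the set of forbidden regions, and this can disable the step of another agent. Such conflicts have to be excluded when the plans are synthesized.
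\end{remark}

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:concl}

For fully actuated manipulators with mutually sensed constraints and a known margin at the goal, every goal that a centralized controller can reach safely is also reached almost surely by an explicit local law, without messages or a dynamic model. The same mechanism executes asynchronous plans as far as their steps remain enabled. Open questions include useful time bounds for structured workspaces, noisy measurements, one-sided connectivity requirements, and nonholonomic bases.

\end{document}
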